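\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\kc}{\mathcal C}
\newcommand{\kk}{\mathcal K}
\newcommand{\mm}{\mathcal M}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}

\title{On the universality of the exact region determined by\\ Kendall's tau and Spearman's rho in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schreyer, Paulin and Trutschnig determined the region $\Omega$ of all joint values of Kendall's $\tau$ and Spearman's $\rho$ of a pair of continuous random variables. We ask how far $\Omega$ can shrink if the pair belongs to a $d$-dimensional vector and both coefficients of all other pairs are known. We prove that in one fixed, large dimension every compact subset of the interior of $\Omega$ occurs as the exact region. This follows from a characterization of what the two coefficients can express: for every $k$ there is a dimension $d_k$ such that a class of $k$-dimensional copulas consists of the margins of the $d_k$-dimensional copulas solving some affine equations in the pairwise values of $\tau$ and $\rho$ if and only if it is closed and invariant under passing to the survival copula. In particular, every copula is determined, up to this reflection, by the Kendall and Spearman matrices of a suitable extension.
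\end{abstract}

\section{Introduction}
Kendall's $\tau$ and Spearman's $\rho$ of continuous random variables depend only on the ranks. We may therefore take $X,Y$ to be uniform on $[-1,1]$, and then
\[
\tau(X,Y)=\E\big[\sgn(X-X')\sgn(Y-Y')\big],\qquad \rho(X,Y)=3\,\E[XY],
\]
with $(X',Y')$ an independent copy of $(X,Y)$. The first constraints linking the two numbers were found by Daniels \cite{Dan}, who showed $|3\tau-2\rho|\le1$, and by Durbin and Stuart \cite{DS}. Schreyer, Paulin and Trutschnig \cite{SPT} proved that the set of all possible pairs $(\tau,\rho)$ is
\begin{equation}\label{omega}
\Omega=\{(x,y)\in[-1,1]^2:\ \Phi(x)\le y\le-\Phi(-x)\}
\end{equation}
for an explicit continuous increasing function $\Phi$, and that mutually completely dependent variables attain all of $\Omega$. Exact regions have since been found for several other pairs and triples of coefficients of a bivariate copula, see for instance \cite{AR,ARS,KLMS}.

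For $d$ variables the two coefficients form two matrices, whose attainable sets have been studied separately. The Kendall matrices form the cut polytope \cite{MNS}. The Spearman matrices form a convex set, which contains all correlation matrices if and only if $d\le9$ \cite{DL,WWW,WZ}. In both cases convexity implies that the possible values of one entry, given the rest of the matrix, form an interval.

Here we study the two matrices together. Let $q$ prescribe $(\tau,\rho)(X_i,X_j)$ for all pairs $i<j\le d$ except $(1,2)$, and define the \emph{conditional $\tau$-$\rho$ region}
\[
\Omega(q)=\{(\tau,\rho)(X_1,X_2):\ (X_1,\dots,X_d)\text{ has the coefficients prescribed by }q\}\subseteq\Omega .
\]
It is the best improvement of \eqref{omega} that the information $q$ permits. We show that inside $\Omega$ every conceivable improvement occurs.

\begin{thm}\label{cond}
There is a dimension $d$ such that every non-empty compact subset of the interior of $\Omega$ equals $\Omega(q)$ for some $q$ in dimension $d$.
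\end{thm}

For example, even if every coefficient except $\rho(X_1,X_2)$ is known, the possible values of the latter may form a Cantor set. The theorem is false without the word ``interior'' (Remark \ref{interior}). Our dimension is very large and we have not computed it.

We deduce Theorem \ref{cond} from a description of all classes of copulas that can be singled out by affine equations in $\tau$ and $\rho$ when auxiliary variables are allowed (Theorem \ref{main}). The two obvious necessary conditions, closedness and reflection invariance, are sufficient, and the number of auxiliary variables does not depend on the class. As a consequence, the $\tau$-$\rho$ region of any closed subclass of copulas, the subject of \cite[Section 6]{SPT}, is a planar section of one fixed set. Moreover, some attainable pairs of matrices force $X_1$ and $X_2$ to be independent, in contrast with the result of \cite{SPT} on complete dependence.

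The closest results known to us come from other fields. De Loera and Onn \cite{DO} showed that an entry of a three-way contingency table with given two-way margins can range over any finite set of non-negative integers. Cooper, Kr\'al' and Martins \cite{CKM} showed that every graphon is part of a graphon determined by finitely many subgraph densities. In our setting only two fixed statistics of pairs are available. From earlier work we borrow the use of singular Spearman matrices to impose linear equations \cite{WWW}, the one-time pad from cryptography, the simulation of Turing machines on rows of doubling length \cite{Rob}, and the homotopy argument of \cite{SPT}.

Section 2 fixes notation. In Section 3 we study three rigid configurations and state the main theorem, which is proved in Section 4. Section 5 contains the proof of Theorem \ref{cond} and further consequences, and Section 6 lists open questions. Two proofs are deferred to the Appendix.

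\section{Notation and Preliminaries}
A random vector is called \emph{uniform} if each coordinate is uniform on $[-1,1]$. We identify $k$-dimensional copulas with the laws of uniform $k$-vectors. They form a convex set $\kc_k$, which is compact for weak convergence. If $X$ has law $A$, the law of $-X$ is the survival copula $\hat A$. A class $\kk\subseteq\kc_k$ is \emph{reflection invariant} if $A\in\kk$ implies $\hat A\in\kk$. For $C\in\kc_d$, the law of the first $k$ coordinates is denoted by $C|_k$.

Let $\mm_k$ be the space of arrays $(p_{ij})_{i<j\le k}$ with entries in $\mathbb R^2$. For $X$ with law $A\in\kc_k$ put
\[
f(X)=f(A)=\big((\tau,\rho)(X_i,X_j)\big)_{i<j}\in\mm_k,\qquad \Omega_k=f(\kc_k).
\]
The map $f$ is continuous, $f(\hat A)=f(A)$, and $\Omega_2=\Omega$. For $p\in\mm_k$ and $p'\in\mm_l$, the array $p\oplus p'\in\mm_{k+l}$ has diagonal blocks $p,p'$ and all other entries $(0,0)$.

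Identities between random variables are meant almost surely. A \emph{sign} is uniform on $\{\pm1\}$, and \emph{fresh} variables are independent of each other and of everything defined before. We enlarge the probability space freely. In particular, several extensions of subvectors of a random vector can be realized simultaneously, by making them conditionally independent.

A uniform variable has an expansion $X=\sum_{n\ge1}\xi_n(X)2^{-n}$, whose \emph{digits} $\xi_n(X)$ are independent signs. The maps
\[
Hx=x-\sgn x,\qquad Dx=2x-\sgn x=x+Hx
\]
flip and delete the first digit, respectively. We also set $\sigma(x)=\xi_1(x)\xi_2(x)$.

A random vector is \emph{polyhedral} if its law is the image of the uniform distribution on some $[-1,1]^m$ under a piecewise affine map with rational coefficients and finitely many pieces, each a rational polytope. If $X$ is uniform and polyhedral then $f(X)$ is rational, since its entries are sums of integrals of rational polynomials over rational polytopes.

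\begin{lem}\label{rho}
(a) Uniform vectors with the same Spearman coefficients satisfy the same homogeneous linear equations.

(b) Let $\Lambda$ be bounded with continuous distribution function $F$, and let $X$ be uniform. If $\E[X\Lambda]=\E[(2F(\Lambda)-1)\Lambda]$ then $X=2F(\Lambda)-1$.
\end{lem}
\begin{proof}
(a) The coefficients determine $\E(\sum_i a_iX_i)^2$.

(b) Let $\phi$ be a primitive of $2F-1$. Its convex conjugate $\phi^*$ is bounded on $[-1,1]$, and $x\lambda\le\phi^*(x)+\phi(\lambda)$ with equality exactly if $x=2F(\lambda)-1$. Take expectations and use that $X$ and $2F(\Lambda)-1$ have the same law.
\end{proof}

We need a little computable analysis, see \cite{Wei}. Consider a finite or countable product of copies of $[0,1]$, $[-1,1]$ and finite alphabets. A subset is \emph{effectively closed} if some algorithm lists open rational boxes, each restricting finitely many coordinates, whose union is its complement. This property is preserved by finite unions, by computable countable intersections, and by preimages and images under computable continuous maps. In particular, it is preserved by projections.

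Let $\mathcal D$ be the set of closed dyadic subcubes of $[-1,1]^k$. Recording the masses $A(Q)$, $Q\in\mathcal D$, identifies $\kc_k$ homeomorphically with a subset of $[0,1]^{\mathcal D}$. This subset is effectively closed, being defined by the linear equations for additivity and uniform margins. On it, the maps $f$, $A\mapsto\hat A$ and $A\mapsto A|_l$ are computable.

\section{Basic properties of $\Omega_d$ and some rigid configurations}
Our starting point is the straight piece of the boundary of $\Omega$, on which Daniels' inequality is an equality. A short proof of the following classical fact is included in the Appendix.

\begin{lem}\label{daniels}
Let $U,V$ be uniform on $[0,1]$. Then $3\tau-2\rho\le1$, with equality if and only if $V\equiv U+\theta \pmod 1$ for a constant $\theta\in[0,1)$. In that case $\tau=(1-2\theta)^2$. In particular, a uniform pair has $f(X,Y)=(0,-\frac12)$ if and only if $Y=HX$.
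\end{lem}

\begin{rmk}
Dimension three already differs from dimension two. If $f(X_1,X_3)=f(X_2,X_3)=(\frac19,-\frac13)$, both pairs are rotations by $\pm\frac13$ of a full turn. So $\Omega(q)$ consists of the two points $(1,1)$ and $(\frac19,-\frac13)$. Also, by Lemmas \ref{daniels} and \ref{rho}(a), the point $f(X,HX,DX)\in\Omega_3$ is attained by only one copula, and its third coordinate does not determine the first.
\end{rmk}

The next configuration holds an arbitrary constant without revealing it in the coefficients. It is the source of all non-convexity in our construction. Define $p^*\in\mm_3$ and an odd function $\kappa$ by
\[
p^*_{12}=(\tfrac34,\tfrac{13}{16}),\quad p^*_{13}=(0,-\tfrac12),\quad p^*_{23}=(-\tfrac14,-\tfrac{11}{16}),
\]
\[
\kappa(y)=\sgn(y_1)\big(2(1-2|y_1-y_2|)^2-1\big).
\]

\begin{lem}\label{const}
If $Y$ is uniform and $f(Y)=p^*$ then $\kappa(Y)$ is almost surely constant. Every constant in $[-1,1]$ occurs.
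\end{lem}
\begin{proof}
We have $Y_3=HY_1$, so $\E[\sgn(Y_1)Y_2]=\frac13(\frac{13}{16}+\frac{11}{16})=\E|Y_2|$. Hence $Y_1$ and $Y_2$ have a common sign $s$. Given $s=\pm$, both are uniform on the same interval of length one. Let $\tau_\pm,\rho_\pm$ be their conditional coefficients. For any vector with this structure,
\[
f(Y_1,Y_2)=(\tfrac12,\tfrac34)+v,\qquad f(Y_2,Y_3)=-(\tfrac12,\tfrac34)+v,\qquad
v=\Big(\frac{\tau_++\tau_-}4,\frac{\rho_++\rho_-}8\Big).
\]
Thus $f(Y)=p^*$ means $\tau_++\tau_-=1$ and $\rho_++\rho_-=\frac12$. By Lemma \ref{daniels} this holds exactly if both conditional laws are rotations and $\tau_++\tau_-=1$. The value $\tau_+\in[0,1]$ is arbitrary. If $\theta_s$ is the rotation angle, then $|Y_1-Y_2|\in\{\theta_s,1-\theta_s\}$. Therefore $\kappa(Y)=s(2\tau_s-1)=2\tau_+-1$.
\end{proof}

The last configuration forces two uncorrelated variables to have the same modulus. For independent signs $\alpha,\beta$ and an independent uniform $Y$, define $G=G(\alpha,\beta,Y)$ by
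\[
G_{1,2}=\frac{\pm2\alpha+\beta+Y}4,\quad G_{3,4}=\frac{\pm\beta+Y}2,\quad
G_5=\frac{3\alpha+3\beta+(3-\alpha\beta)Y}8,\quad G_6=Y,\quad G_7=\alpha\beta Y.
\]
This vector is uniform and polyhedral, and $G(-\alpha,-\beta,-Y)=-G(\alpha,\beta,Y)$.

\begin{lem}\label{link}
Suppose that a uniform vector $\tilde G$ has the Spearman coefficients of $G$, and that $\tilde G_2=H\tilde G_1$ and $\tilde G_4=H\tilde G_3$. Then $\tilde G$ has the law of $G$. In particular, this holds if $f(\tilde G)=f(G)$.
\end{lem}
\begin{proof}
The equations $G_3=G_1+G_2$ and $G_6=G_3+G_4$ pass to $\tilde G$. So $\tilde G_3=D\tilde G_1$ and $\tilde G_6=D^2\tilde G_1$, and the coordinates $1,2,3,4,6$ have the correct joint law. The variable $\Lambda=\alpha+\beta+Y$ equals $G_1-G_2+G_3-G_4+G_6$, and its distribution function $F$ satisfies $G_5=2F(\Lambda)-1$. This identity passes to $\tilde G$ by Lemma \ref{rho}(b). Finally, $G_7=3\Lambda-8G_5$ passes to $\tilde G$ by Lemma \ref{rho}(a).
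\end{proof}

\begin{defin}
An affine map $L:\mm_k\to\mm_d$ with $L(p)_{ij}=p_{ij}$ for $i<j\le k$ \emph{represents} the class $\kk\subseteq\kc_k$ if
\[
\kk=\{C|_k:\ C\in\kc_d,\ f(C)\in L(\mm_k)\}.
\]
Equivalently, for every $p\in\mm_k$,
\begin{equation}\label{fibre}
\{C|_k:\ f(C)=L(p)\}=\{A\in\kk:\ f(A)=p\}.
\end{equation}
\end{defin}

By Section 2, the margins $C|_k$ of the solutions of any affine equations in $f(C)$ form a closed, reflection invariant class. The class is effectively closed if the equations are rational. Our main theorem is the converse of both statements.

\begin{thm}\label{main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] There is a number $d_k$ such that every closed, reflection invariant class $\kk\subseteq\kc_k$ is represented by a map $L:\mm_k\to\mm_{d_k}$.
\item[(b)] Every effectively closed, reflection invariant class $\kk\subseteq\kc_k$ is represented by a map $L:\mm_k\to\mm_d$ with rational coefficients, where $d$ may depend on $\kk$.
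\end{enumerate}
In both cases $L$ can be chosen with the following property.
\begin{enumerate}
\item[(P)] Every $X$ with law in $\kk$ extends to a uniform vector $Z$ with $f(Z)=L(f(X))$ such that, for each uniform variable $X_0$ that is a function of $X$, the values $f(X_0,Z_j)$ are obtained from the values $f(X_0,X_i)$ by a linear map not depending on $X$ or $X_0$.
\end{enumerate}
\end{thm}

\section{Proof of the main theorem}
We first work with constraints that involve only some of the pairs.

\begin{defin}
Consider variables $N_1,\dots,N_n$, called \emph{wires}. A \emph{block} consists of distinct wires $N_{i_1},\dots,N_{i_m}$ and a \emph{label} $p\in\mm_m$. A uniform vector $N$ \emph{satisfies} the block if there is a uniform $m$-vector $Y$ with
\[
f(Y)=p\qquad\text{and}\qquad 2|Y_a|-1=N_{i_a}\quad(a\le m).
\]
It does so \emph{symmetrically} if $Y$ can be chosen to have the same law as $-Y$. A \emph{system} is a finite family of blocks with rational labels. A \emph{(symmetric) solution} is a uniform vector satisfying all its blocks (symmetrically).

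A relation $E\subseteq[-1,1]^k$ is \emph{enforceable} if there is a system on $n\ge k$ wires such that
\begin{enumerate}
\item[(S)] every solution has $(N_1,\dots,N_k)\in E$ almost surely, and
\item[(C)] every uniform vector lying in $E$ almost surely extends to a symmetric solution.
\end{enumerate}
\end{defin}

Whether a block is satisfied depends only on the law of its wires. So systems can be combined, with their auxiliary wires kept disjoint. When we do this with enforceable relations, checking (C) amounts to exhibiting uniform variables that obey the relations.

The proof has five steps.
\begin{enumerate}
\item Preliminary Step 1: Linear equations are enforceable, even if required only on an event.
\item Preliminary Step 2: Certain operations on all digits at once are enforceable.
\item Preliminary Step 3: Every effectively closed relation $E=-E$ is enforceable.
\item Final Step 1: A system can be converted into a full array of coefficients.
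\item Final Step 2: The constant of Lemma \ref{const} selects a member of $\kk$.
\end{enumerate}

\medskip\noindent\emph{Preliminary Step 1.} All our systems are built from two kinds of blocks.

\begin{lem}\label{test}
(a) For every uniform polyhedral $k$-vector $N^0$ there is a system, the \emph{test} of $N^0$, with the following properties. The vector $N^0$ extends to a symmetric solution. In every solution, $(N_1,\dots,N_k)$ has the Spearman coefficients of $N^0$ and obeys all homogeneous linear equations in the $N_i$ and $\sgn N_i$ that $N^0$ obeys.

(b) Let $t,r$ be rational. The block on two wires with label $(\frac{1+t}2,\frac{3+r}4)$ is satisfied symmetrically whenever $f(N_1,N_2)=(t,r)$. Every pair satisfying it has $\rho(N_1,N_2)\ge r$.
\end{lem}
\begin{proof}
Let $\varepsilon$ be a fresh sign.

(a) The $4k$-vector formed by the quadruples
\[
\Big(\varepsilon\frac{N_i^0+1}2,\ \varepsilon\frac{N_i^0-1}2,\ \varepsilon N_i^0,\ \varepsilon HN_i^0\Big),\qquad i\le k,
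\]
is uniform, polyhedral and symmetric. Use its coefficients as the label of one block. Attach the first entry of the $i$-th quadruple to $N_i$ and the other entries to auxiliary wires.

Suppose that quadruples $(T_i,T_i',S_i,S_i')$ have these coefficients. Lemma \ref{daniels} gives $T_i'=HT_i$ and $S_i'=HS_i$. By Lemma \ref{rho}(a), the variable $e=T_i-T_i'=\sgn T_i$ is the same for all $i$, and $S_i=T_i+T_i'=e(2|T_i|-1)=eN_i$. Hence also $S_i-S_i'=e\sgn N_i$. Since $e^2=1$, both assertions follow.

(b) For the first claim take $Y_a=\varepsilon(1+N_a)/2$. For the second note that $\frac14(3+\rho(N_1,N_2))=3\E|Y_1Y_2|\ge\rho(Y_1,Y_2)$.
\end{proof}

\begin{lem}\label{linear}
Let $\ell$ be a rational linear form in finitely many wires and finitely many of their digits, and let $T$ be a wire. The following relations are enforceable:
\begin{enumerate}
\item[(i)] each of $N_2=N_1$, $\ N_2=DN_1$ and $N_2=\sigma(N_1)D^2N_1$;
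\item[(ii)] $\sum_i a_iN_i\in2\mathbb Z$, for given integers $a_i$;
\item[(iii)] $\ell=0$;
\item[(iv)] ``$\ell=0$ if $\sigma(T)=s$'', for given $s\in\{\pm1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Use the tests of $(X,X)$, of $(X,DX)$ and of $G$, the last together with Lemma \ref{link}.

(ii) Fix $e\in\{\pm1\}$. Let $X,P$ be independent and uniform, and let $P'\in[-1,1)$ be congruent to $P+eX$ modulo $2$. Write $P+eX-P'=\eta+\eta'$ with $\eta,\eta'\in\{\pm1\}$, deciding by a fair coin when the sum is zero. By symmetry $\eta$ and $\eta'$ are signs. Multiply them by fresh variables uniform on $[0,1]$ to get $Z,Z'$. Then $(X,P,P',Z,Z')$ is uniform and polyhedral, and its test forces $P+eX-P'=\sgn Z+\sgn Z'\in2\mathbb Z$.

Now write $\sum_ia_iN_i=\sum_{j=1}^me_jN_{i_j}$ with $e_j=\pm1$. For each $j$ apply the test with $e=e_j$ to wires $(N_{i_j},P_{j-1},P_j,Z_j,Z_j')$, and require $P_m=P_0$. Summing gives (S). For (C) take $P_0$ fresh. Then each $P_j$ is uniform and independent of $N$, so each tested vector has the required law.

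(iii) Since $\xi_n(X)=2D^{n-1}X-D^nX$, by (i) we may assume $\ell=\sum_i a_iN_i$ with integers $a_i$. Choose $m$ with $2^m>\sum_i|a_i|$. With fresh signs $\eta_j$, the test of the triple formed by $N_i$ and $2^{-m}N_i\pm\sum_{j\le m}\eta_j2^{-j}$ supplies two wires with sum $2^{1-m}N_i$. So $\ell'=2^{1-m}\ell$ is an integer combination of wires, and $|\ell'|<2$. Require $\ell'\in2\mathbb Z$.

(iv) With $\ell'$ as in (iii), introduce wires $P,P',Q,Q',V,V'$. Require that $Q$ and $Q'$ have the same first two digits as $T$, and that
\[
P'-P-\ell'\in2\mathbb Z,\qquad D^2Q=P,\qquad D^2Q'=P',
\]
\[
V=\sigma(Q)D^2Q,\qquad V'=\sigma(Q')D^2Q',\qquad P+sV=P'+sV'.
\]
The last equation is void if $\sigma(T)=-s$. If $\sigma(T)=s$ it says $P=P'$, that is, $\ell=0$. For (C) take $P$ fresh. Then each of $P,P'$ is uniform and independent of $T$, so all new wires are uniform.
\end{proof}

\medskip\noindent\emph{Preliminary Step 2.} So far we can address only finitely many digits individually. We reach all of them through the function
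\[
g(x)=\sum_{n\ge1}\xi_n(x)4^{-n},
\]
which is increasing and continuous on the non-dyadic points of $[-1,1]$.

\begin{lem}\label{cantor}
The relation $Z+Z'=4g(X)$ is enforceable.
\end{lem}
\begin{proof}
Put $h(x)=\frac12(x+3g(x))\in[-1,1]$. From $4g(x)=\sgn x+g(Dx)$ we get
\begin{equation}\label{rec}
8h(x)=5\sgn x+Dx+2h(Dx).
\end{equation}
Introduce wires $T,U,U',W,W'$ and a wire equal to $-W$. By Lemma \ref{linear} we can require
\begin{align*}
&W=X,\quad W'=DX,\quad 8U=5\sgn X+W'+2U',\quad 8U=4X+3(Z+Z')&&\text{if }\sigma(T)=1,\\
&W=W',\quad U=U'&&\text{if }\sigma(T)=-1.
\end{align*}
Add the blocks of Lemma \ref{test}(b) on $(W',U')$ with $(t,r)=(\frac{13}{28},\frac47)$, and on $(-W,U)$ with $(t,r)=-(\frac{13}{28},\frac47)$. They imply $\E[WU]\le\E[W'U']$.

To analyse a solution, define
\[
\Delta(x,u)=\int_{-1}^1\big(\sgn(t-x)(u-h(t))\big)_+dt
=\int_{-1}^1(u-h(t))_+\,dt-u+\int_{-1}^xh(t)\,dt-xu .
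\]
Apart from $-xu$, every term on the right depends on one variable only. All wires are uniform, so
\begin{equation}\label{gap}
\E\Delta(W,U)\ge\E\Delta(W',U').
\end{equation}

Let $\xi=\sgn x$, $x'=Dx$ and $8u=5\xi+x'+2u'$ with $|u'|\le1$. Then $u$ has sign $\xi$. If $\sgn t=-\xi$, then $t-x$ and $h(t)$ have sign $-\xi$, so the integrand defining $\Delta(x,u)$ vanishes. If $\sgn t=\xi$ and $t'=Dt$, then \eqref{rec} gives
\[
\sgn(t-x)(u-h(t))=-\tfrac18|t'-x'|+\tfrac14\sgn(t'-x')(u'-h(t')).
\]
Since $dt=dt'/2$, we obtain $\Delta(x,u)\le\frac18\Delta(x',u')$.

Thus $0\le\Delta(W,U)\le\frac18\Delta(W',U')$ where $\sigma(T)=1$, while $\Delta(W,U)=\Delta(W',U')$ elsewhere. By \eqref{gap}, $\Delta(X,U)=0$ where $\sigma(T)=1$. As $h$ is increasing and almost surely continuous at $X$, this means $U=h(X)$. Hence $Z+Z'=4g(X)$ where $\sigma(T)=1$. We add a second copy of the construction, with the same $T$ and the two events interchanged, and obtain (S).

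For (C), note that $h(x)-x/2$ is increasing. So the law $\nu$ of $h(X)$ has density at most $1$, and there is a law $\nu'$ such that $\frac12(\nu+\nu')$ is uniform. Its distribution function $F$ satisfies $2F(h(x))-1=2h(x)-x=3g(x)$.

Take $T$ fresh. Where $\sigma(T)=1$ put $(W,U)=(X,h(X))$ and $(W',U')=(DX,h(DX))$. Elsewhere let $W=W'$ be fresh and uniform, and let $U=U'$ be fresh with law $\nu'$. All equations hold, and $(W,U)$ and $(W',U')$ are uniform pairs with the same law. We have $\E[Xg(X)]=\sum_n8^{-n}=\frac17$. Conditioning on $\sigma(T)$, for $\tau$ in both independent copies, gives
\[
\rho(W,U)=\tfrac32\E[Xh(X)]=\tfrac47,\qquad
\tau(W,U)=\tfrac14+\tfrac12\E[3Xg(X)]=\tfrac{13}{28}.
\]
So the two added blocks are satisfied symmetrically. The second copy is treated in the same way.
\end{proof}

For a fresh uniform $R$, both $2g(X)+g(R)$ and $2g(X)-g(R)$ are uniform, because their digits are independent signs. So wires $Z,Z'$ as in Lemma \ref{cantor} always exist, and we may use terms $g(X)$ in linear equations. Write $X\odot Y$ for the number with digits $\xi_n(X)\xi_n(Y)$.

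\begin{lem}\label{digit}
The following relations are enforceable:
\begin{enumerate}
\item[(i)] $\xi_n(X)=\xi_{2n-1}(Z)$ and $\xi_n(Y)=\xi_{2n}(Z)$ for all $n$;
\item[(ii)] $M$ is the digitwise majority of $X_1,X_2,X_3$, and $P=X_1\odot X_2\odot X_3$;
\item[(iii)] $X_4=X_1\odot X_2\odot X_3$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) This is the equation $Z=2g(X)+g(Y)$.

(ii) Require $g(X_1)+g(X_2)+g(X_3)=2g(M)+g(P)$. Both sides have the form $\sum_ne_n4^{-n}$ with $e_n\in\{\pm1,\pm3\}$. Two different such series have equal sums only if one is eventually $3$ and the other eventually $-3$, which has probability zero. So the equation holds digit by digit. For numbers in $\{\pm1\}$, the equation $x_1+x_2+x_3=2m+p$ says precisely that $m$ is the majority and $p$ the product.

(iii) This needs a separate argument, since the majority need not be uniform. For $j=1,\dots,4$ apply (ii) with inputs $(P_{j-1},R,X_j)$ and outputs $M_j,P_j$, and require $P_4=P_0$. This gives (S). For (C) take $P_0$ and $R$ fresh. Then each input triple is independent, so its outputs are uniform.
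\end{proof}

\medskip\noindent\emph{Preliminary Step 3.} A \emph{local rule} on a finite alphabet $\Sigma$ consists of sets $\Gamma_0\subseteq\Sigma$ and $\Gamma\subseteq\Sigma^4$. A sequence $(a_n)_{n\ge1}$ \emph{obeys} it if $a_1\in\Gamma_0$ and $(a_n,a_{n+1},a_{2n},a_{2n+1})\in\Gamma$ for all $n$. The next lemma is proved in the Appendix.

\begin{lem}\label{turing}
Let $\Sigma_0$ be finite and $F\subseteq\Sigma_0^{\mathbb N}$ effectively closed. There is a local rule on some finite alphabet $\Sigma_0\times\Sigma_1$ such that $F$ is the set of first components of the sequences obeying it. The second component can be chosen as a Borel function of the first.
\end{lem}

\begin{lem}\label{all}
Every effectively closed set $E\subseteq[-1,1]^k$ with $E=-E$ is enforceable.
\end{lem}
\begin{proof}
Let $\Sigma_0=\{\pm1\}^k$. Associate with $N=(N_1,\dots,N_k)$ the sequence
\[
s^j_n=\xi_n(N_j)\,\xi_{n+1}(N_1),\qquad j\le k,\ n\ge1.
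\]
Given any $s\in\Sigma_0^{\mathbb N}$, these equations can be solved recursively for the digits, starting from $\xi_1(N_1)=1$. This defines a computable map $s\mapsto x(s)\in[-1,1]^k$, which returns $\pm N$ for the sequence associated with $N$. The set $F=\{s:x(s)\in E\}$ is effectively closed, and $N\in E$ is equivalent to $s\in F$. Take a local rule for $F$. We may assume that its alphabet is $\{\pm1\}^{k+l}$.

Introduce a wire $R$, and say that a wire $M$ \emph{carries} the sequence $(\xi_n(M)\xi_n(R))_n$. Suppose that $M$ carries $a$ and $M'$ carries $a'$. By Lemmas \ref{linear} and \ref{digit} we can force new wires to carry the following sequences:
\begin{itemize}
\item $(-a_n)$, by taking $-M$;
\item $(\min(a_n,a_n'))$, by taking the majority of $M,M',-R$ (the accompanying product carries $(-a_na_n')$);
\item $(a_{n+1})$, by taking $DM\odot DR\odot R$;
\item $(a_{2n})$, in the same way, with extraction of the even digits in place of $D$.
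\end{itemize}
The last two operations also give $(a_{2n+1})$, and the first two generate all Boolean functions.

Put $M_j=N_j\odot DN_1\odot R$ for $j\le k$, so that $M_j$ carries $s^j$, and add wires $M_{k+1},\dots,M_{k+l}$. Together the $M_j$ carry a sequence $a$ over $\{\pm1\}^{k+l}$. Construct a wire carrying $1$ at those $n$ with $(a_n,a_{n+1},a_{2n},a_{2n+1})\in\Gamma$ and $-1$ elsewhere, and require it to equal $R$. Construct the analogous wire for $a_n\in\Gamma_0$, and require its first digit to equal that of $R$. Then $a$ obeys the rule, which proves (S).

For (C), choose $a$ as a Borel function of $N$ and take $R$ fresh. Any wire carrying a function of $N$ is then uniform. The digits of each remaining wire form a fixed subsequence of the digits of a uniform wire, so it is uniform as well.
\end{proof}

\medskip\noindent\emph{Final Step 1.} We must now assign values to all pairs without imposing new constraints. Independent sign changes will make most of these values zero.

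\begin{lem}\label{complete}
For every system on wires $N_1,\dots,N_n$ and every $m\le n$ there are $d\ge m$ and a rational affine map $L_0:\mm_m\to\mm_d$, with $L_0(p)_{ij}=p_{ij}$ for $i<j\le m$, such that the following hold.
\begin{enumerate}
\item[(a)] If $Z$ is uniform and $f(Z)=L_0(p)$ for some $p$, then $(2|Z_i|-1)_{i\le m}$ extends to a solution.
\item[(b)] If $Y$ is a uniform $m$-vector and $(2|Y_i|-1)_{i\le m}$ extends to a symmetric solution, then $Y$ extends to a uniform $Z$ with $f(Z)=L_0(f(Y))$. For every uniform function $Y_0$ of $Y$, the values $f(Y_0,Z_j)$ are a fixed linear function of the values $f(Y_0,Y_i)$.
\end{enumerate}
\end{lem}
\begin{proof}
We start in the situation of (b), with symmetric solution $N$. For each block $B$ choose a symmetric vector showing that $N$ satisfies $B$, and multiply it by a fresh sign $\varepsilon_B$. This does not change its law. Call the result $(Y_i^B)_{i\in B}$. Treat $Y$ as the vector $Y^{B_0}$ of an additional block $B_0$ on the first $m$ wires, with label $p=f(Y)$, but do not multiply it by a sign.

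Take fresh signs $\delta_i$ and $\alpha_{B,i}$. For all wires $i$ and all blocks $B\ni i$, including $B_0$, put
\[
V_i=\delta_i\frac{1+N_i}2,\qquad \beta_{B,i}=\alpha_{B,i}\,\delta_i\sgn Y_i^B,\qquad
G^{B,i}=G(\alpha_{B,i},\beta_{B,i},Y_i^B).
\]
For fixed $B$, the signs $\alpha_{B,i},\beta_{B,i}$ $(i\in B)$ are independent of each other and of $Y^B$. Moreover $G_6^{B,i}=Y_i^B$ and $G_7^{B,i}=V_i$. Let $Z$ consist of all $G_a^{B,i}$ with $a\le6$ and all $V_i$, with $Y$ listed first. Each coordinate belongs to one wire $i$, and there are three kinds of pairs.

\emph{Both coordinates belong to the same wire $i$.} They are functions of $N_i$ and the signs $\delta_i$, $\alpha_{B,i}$, $\sgn Y_i^B$ $(B\ni i)$. These variables are independent. Indeed, the sign and the modulus of the uniform variable $Y_i$ are independent, and every other sign contains its own fresh factor. So the pair has a fixed polyhedral law, and its coefficients are rational constants.

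\emph{The pair is $(G_a^{B,i},G_b^{B,j})$ with $i\ne j$.} For $a\le6$ we have $G_a=uY+v$, where $(u,v)$ is a function of $(\alpha,\beta)$ with $u>0$ and $\E v=0$. The distinct intervals $[v-u,v+u]$ partition $[-1,1]$, and each has probability $u$. Hence, with primes denoting an independent copy and $\lambda_a=\E u\in\mathbb Q$,
\[
\E[G_a\mid Y]=\lambda_aY,\qquad \E[\sgn(G_a-G_a')\mid Y,Y']=\lambda_a\sgn(Y-Y').
\]
So the coefficients of the pair are $\lambda_a\lambda_b$ times the $(i,j)$ entry of the label of $B$.

\emph{All other pairs.} The coordinates belong to different wires. If one of them is $V_i$, flip $\delta_i$. Otherwise they come from different blocks, so one of them is $G_a^{B,i}$ with $B\neq B_0$; then flip $\varepsilon_B$, $\delta_i$ and $\alpha_{B,i}$. In either case the flip preserves the joint law, negates this coordinate and fixes the other. So both coefficients vanish.

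These three rules define a rational affine map $L_0$ depending only on the system and on $m$, and $f(Z)=L_0(f(Y))$. The same arguments give $f(Y_0,G_a^{B_0,i})=\lambda_af(Y_0,Y_i)$, and $f(Y_0,Z_j)=(0,0)$ for all other coordinates. This proves (b).

For (a), name the coordinates of $Z$ as above. Each vector $(G_1^{B,i},\dots,G_6^{B,i},V_i)$ has coefficients $f(G)$, so $|G_6^{B,i}|=|V_i|$ by Lemma \ref{link}. Since $\lambda_6=1$, the coefficients of $(G_6^{B,i})_{i\in B}$ are the label of $B$. Hence $N_i=2|V_i|-1$ is a solution.
\end{proof}

\medskip\noindent\emph{Final Step 2.} We first express ``$X$ has law $A$'' as a pointwise relation. Order the cubes of each generation of $\mathcal D$ so that subcubes of earlier cubes come earlier. For $A\in\kc_k$ and each generation, divide $[0,1]$ in this order into consecutive closed intervals $I_A(Q)$ of lengths $A(Q)$. Consider the condition
\begin{equation}\label{sample}
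\text{for all }Q\in\mathcal D:\qquad x\in\operatorname{int}Q\ \Longrightarrow\ |w|\in I_A(Q).
\end{equation}

\begin{lem}\label{sampler}
A uniform $k$-vector $X$ has law $A$ if and only if it extends to a uniform vector $(X,W)$ satisfying \eqref{sample}.
\end{lem}
\begin{proof}
Boundaries of cubes have probability zero, so \eqref{sample} gives $\mathbb P(X\in Q)\le A(Q)$. Summing over a generation forces equality.

Conversely, for uniform $W$, the value $|W|$ almost surely lies in exactly one interval of each generation. The corresponding cubes are nested and shrink to a point. This point has law $A$, and together with $W$ it satisfies \eqref{sample}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
For $b\in\{0,1\}^{\mathbb N}$ put $c(b)=\frac12+\sum_nb_n3^{-n}\in[\frac12,1]$. The map $c$ is injective. Splitting $b$ into infinitely many binary expansions gives a computable surjection $b\mapsto A_b$ onto $[0,1]^{\mathcal D}$.

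Let $E_0$ be the set of $(x,y,w)\in[-1,1]^k\times[-1,1]^3\times[-1,1]$ for which there are $b$ and $s\in\{\pm1\}$ such that
\[
sy_1\ge0,\qquad s\big(2(1-2|y_1-y_2|)^2-1\big)=c(b),\qquad A_b\in\kk,\qquad \eqref{sample}\text{ holds for }A_b.
\]
It is a projection of an effectively closed set. By Lemma \ref{all}, some system enforces $E=E_0\cup(-E_0)$ on wires $N_1,\dots,N_{k+4}$.

Wires record only moduli, so we need a device to pass on relative signs. For a uniform $(k+3)$-vector $S$ and a fresh sign $\varepsilon$, let $S^+$ consist of $S$, the variables $T_i=(S_i+\varepsilon)/2$ for $1\le i\le k+3$, and $T_0=(S_1-\varepsilon)/2$. Writing $f(S_i,S_j)=(\tau_{ij},\rho_{ij})$, also for $i=j$, we have
\[
f\Big(S_i,\frac{S_j\pm\varepsilon}2\Big)=\Big(\frac{\tau_{ij}}2,\frac{\rho_{ij}}2\Big),\qquad
f\Big(\frac{S_i+\varepsilon}2,\frac{S_j\pm\varepsilon}2\Big)=\Big(\frac{\tau_{ij}\pm1}2,\frac{\rho_{ij}\pm3}4\Big).
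\]
So $f(S^+)=J(f(S))$ for a rational affine map $J$.

Conversely, let $(S,T_1,\dots,T_{k+3},T_0)$ be any uniform vector with coefficients in the range of $J$. These coefficients are then $f(S^+)$. Lemmas \ref{daniels} and \ref{rho}(a) give $T_0=HT_1$ and $2T_i-S_i=T_1-T_0=\sgn T_1$. Consequently
\begin{equation}\label{signs}
2|T_i|-1=\sgn(T_1)\,S_i\qquad(1\le i\le k+3).
\end{equation}

Apply Lemma \ref{complete} with $m=2k+7$, renumbering the wires so that $T_i$ corresponds to $N_i$ for $1\le i\le k+3$ and the other coordinates of $S^+$ correspond to new wires lying in no block. Put
\[
L(p)=L_0\big(J(p\oplus p^*)\big).
\]

Suppose that $f(Z)=L(p)$. Write $S=(X,Y)$ for the first $k+3$ coordinates of $Z$, so that $f(X)=p$ and $f(Y)=p^*$. By Lemma \ref{complete}(a) and \eqref{signs}, there is a uniform $W$ with $(\sgn(T_1)S,W)\in E$. The set $E_0$ is invariant under $w\mapsto-w$. So almost surely
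\[
(X,Y,W)\in E_0\qquad\text{or}\qquad(-X,-Y,W)\in E_0.
\]
In the first case $\kappa(Y)=c(b)>0$, and in the second $\kappa(Y)=-c(b)<0$. By Lemma \ref{const}, $\kappa(Y)$ is constant. Hence one and the same case holds almost surely, with one and the same $b$. By Lemma \ref{sampler}, either $X$ or $-X$ has law $A_b\in\kk$. Reflection invariance shows that the law of $X$ lies in $\kk$.

Conversely, let $X$ have law $A_b\in\kk$. Choose $W$ by Lemma \ref{sampler} and a fresh vector $Y$ with $f(Y)=p^*$ and $\kappa(Y)=c(b)$. Form $S^+$ from $S=(X,Y)$ and a fresh sign $\varepsilon$. The uniform vector $(\varepsilon S,W)$ lies in $E$, so it extends to a symmetric solution. Lemma \ref{complete}(b) now extends $S^+$ to a vector $Z$ with $f(Z)=L(f(X))$.

Finally, if $X_0$ is a uniform function of $X$, then $f(X_0,Y_j)=(0,0)$ and $f(X_0,(S_i\pm\varepsilon)/2)=\frac12f(X_0,S_i)$. So (P) follows from Lemma \ref{complete}(b).
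\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $O_1,O_2,\dots$ be a computable list of the open rational boxes of $[0,1]^{\mathcal D}$. Let $\mathcal U$ be the class of all $C\in\kc_{k+2}$ for which there is $b\in\{0,1\}^{\mathbb N}$ with two properties: the last two coordinates have $\tau=c(b)$, and neither $C|_k$ nor $\hat C|_k$ lies in any $O_n$ with $b_n=1$. This class is effectively closed and reflection invariant. By (b) it is represented by a map $L_{\mathcal U}:\mm_{k+2}\to\mm_{d_k}$.

Given $\kk$, put $b_n=1$ if and only if $O_n\cap\kk=\emptyset$. With $t=c(b)$ define
\[
L(p)=L_{\mathcal U}\Big(p\oplus\big(t,\tfrac{3t-1}2\big)\Big).
\]
If $f(C)=L(p)$, then $C|_k$ avoids every box disjoint from $\kk$. Since $\kk$ is closed, $C|_k\in\kk$. Conversely, to any $X$ with law in $\kk$ we can append an independent pair that is a rotation with $\tau=t$. The resulting law lies in $\mathcal U$ and has the required coefficients. Property (P) is inherited, because $X_0$ is independent of the appended pair.
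\end{proof}

\section{The conditional regions and related results}
We use the following fact from the proof of \cite[Theorem 5.1]{SPT}. There is a continuous loop $(A_t)_{t\in[0,1]}$ in $\kc_2$ such that $t\mapsto f(A_t)$ is a simple closed curve tracing the boundary of $\Omega$.

\begin{proof}[Proof of Theorem \ref{cond}]
We show that $d=d_4+2$ works. Let $K$ be a non-empty compact subset of the interior of $\Omega$. Choose $\delta\in(0,1)$ such that $6\delta$ is smaller than the distance from $K$ to $\partial\Omega$ in the maximum norm.

For $C\in\kc_2$ let $(Q_1,Q_2)$ have law $C$, let $P_1,P_2$ be fresh and uniform, and let $P_i'\in[-1,1)$ be congruent to $P_i+\delta Q_i$ modulo $2$. The variables $\Lambda_i=P_i'-P_i$ have a continuous, symmetric distribution that depends on neither $i$ nor $C$. Call its distribution function $F$ and put
\[
P=(P_1,P_1',P_2,P_2'),\qquad X_i=2F(\Lambda_i)-1,\qquad f_\delta(C)=f(X_1,X_2).
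\]
The discontinuities of this construction form a null set for every $C$. So the law of $P$ and the value $f_\delta(C)$ depend continuously on $C$.

We claim that $K\subseteq f_\delta(\kc_2)$. We have $\Lambda_i=\delta Q_i$ outside an event of probability $\delta/4$. Hence two independent copies of $X_i$ are ordered like the corresponding copies of $Q_i$, except with probability at most $\delta/2$. Now $\tau(X_1,X_2)$ and $\rho(X_1,X_2)/3$ are both expectations of a product of two such comparisons, made with the same independent copy for $\tau$ and with two different copies for $\rho$. Therefore $\|f_\delta(C)-f(C)\|_\infty\le6\delta$. It follows that the loop $f_\delta(A_t)$ has winding number $\pm1$ about each $z\in K$. The homotopy $f_\delta((1-s)A_t+sA_0)$ contracts this loop to a point, so it passes through $z$. This proves the claim.

Let $\kk\subseteq\kc_4$ consist of the laws of $P$ for all $C$ with $f_\delta(C)\in K$. This class is compact. It is reflection invariant, because replacing $C$ by $\hat C$ replaces $(X_1,X_2,P)$ by its negative in law. Let $L$ represent $\kk$ as in Theorem \ref{main}(a).

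The law of $(X_i,P_i,P_i')$ does not depend on $C$. Each of $P_2$ and $P_2'$ is independent of $(X_1,P_1,P_1')$, and likewise with the indices interchanged. So $p=f(P)$ and all coefficients between $X_1$ or $X_2$ and a coordinate of $P$ are the same for every $C$.

If $f_\delta(C)\in K$, extend $P$ to $Z$ as in (P). Then all coefficients of $(X_1,X_2,Z)$ other than $f(X_1,X_2)$ take values that do not depend on $C$. Let $q$ be these values. By the claim, $K\subseteq\Omega(q)$.

Conversely, let a uniform vector $(\tilde X_1,\tilde X_2,\tilde Z)$ have the coefficients $q$. Since $f(\tilde Z)=L(p)$, the first four coordinates $\tilde P$ of $\tilde Z$ have the law of $P$ for some $C$ with $f_\delta(C)\in K$. Put $\tilde\Lambda_i=\tilde P_i'-\tilde P_i$. The values $q$ give $\E[\tilde X_i\tilde\Lambda_i]=\E[X_i\Lambda_i]$, so $\tilde X_i=2F(\tilde\Lambda_i)-1$ by Lemma \ref{rho}(b). Hence $f(\tilde X_1,\tilde X_2)=f_\delta(C)\in K$.
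\end{proof}

\begin{rmk}\label{interior}
Not every compact subset of $\Omega$ is a conditional region, in any dimension. Suppose that $\Omega(q)$ contains $(1,1)$ and $(-1,-1)$. Then both $X_2=X_1$ and $X_2=-X_1$ are possible, so $q_{1j}=q_{2j}=(0,0)$ for all $j\ge3$. We may therefore replace $(X_1,X_2)$ by any pair independent of the other coordinates, and $\Omega(q)=\Omega$.
\end{rmk}

Applying \eqref{fibre} to $\kk\cup\{\hat A:A\in\kk\}$ gives the following.

\begin{cor}
For every closed class $\kk\subseteq\kc_2$ there is an injective affine map $L:\mathbb R^2\to\mm_{d_2}$ such that the exact $\tau$-$\rho$ region of $\kk$ is $f(\kk)=L^{-1}(\Omega_{d_2})$.
\end{cor}

This covers the exchangeable copulas, the extreme-value copulas and the closure of the Archimedean copulas. It also covers $\kk=f^{-1}(K)$ for every compact $K\subseteq\Omega$. The choice $\kk=\{A,\hat A\}$ in \eqref{fibre} gives our last result.

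\begin{cor}
For every $A\in\kc_k$ there is a point of $\Omega_{d_k}$ such that every copula $C$ attaining it has $C|_k=A$ or $C|_k=\hat A$. In particular, some point of $\Omega_{d_k}$ is attained only by vectors whose first $k$ coordinates are independent.
\end{cor}

\section{Conclusions and future work}
The Kendall matrices and the Spearman matrices each form a convex set, and in dimension two their joint region has the explicit form \eqref{omega}. In a sufficiently large dimension, however, the coefficients of the other pairs can reduce \eqref{omega} to any compact subset of its interior, and affine equations in the coefficients can impose any closed, reflection invariant condition on a margin.

Three questions remain open. The first is the least dimension in which Theorem \ref{cond} holds; ours depends on the size of a Turing machine. The second is which compact sets meeting $\partial\Omega$ are conditional regions. The third concerns robustness. All our prescribed Spearman matrices are singular, and we do not know how complicated the conditional regions can be in a fixed dimension when their eigenvalues are bounded away from zero.

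\section{Appendix}
\begin{proof}[Proof of Lemma \ref{daniels}]
For $0<|x|<1$ let $s(x)=\sgn x-2x$. This equals $1-2\{x\}$, where $\{x\}$ is the fractional part. With an independent copy $(U',V')$ we have
\[
\E[\sgn(U-U')(V-V')]=\E[(U-U')\sgn(V-V')]=\frac\rho3,\qquad \E[(U-U')(V-V')]=\frac\rho6 .
\]
Hence $\E[s(U-U')s(V-V')]=\tau-\frac23\rho$. In particular, each factor has second moment $\frac13$. So
\[
\E\big(s(U-U')-s(V-V')\big)^2=\tfrac23(1-3\tau+2\rho).
\]
The left side vanishes exactly if $V-U\equiv V'-U'\pmod1$, that is, if $V-U$ is constant modulo $1$. For the rotation by $\theta$, two points are discordant when exactly one of them wraps around. Thus $\tau=1-4\theta(1-\theta)$, which vanishes only for $\theta=\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{turing}]
There is an algorithm listing words such that $F$ consists of the sequences with no listed prefix. Call $\{2^t,\dots,2^{t+1}-1\}$ \emph{row} $t$. We add finitely many tracks to a sequence $s\in\Sigma_0^{\mathbb N}$. The first three are defined by
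\[
m_1=1,\quad m_{2n}=m_n,\quad m_{2n+1}=0;\qquad e_n=m_{n+1};\qquad u_{2n}=u_n,\quad u_{2n+1}=s_n,
\]
with $u_1$ a fixed letter. So $m$ and $e$ mark the first and the last position of each row. Let $w_t$ be the word formed by the letters $v_n=(u_n,m_n,e_n)$ in row $t$. For every $j<2^t$, this word contains $s_j$ at the unique position of row $t$ of the form $2^i(2j+1)$.

Consider a deterministic one-tape Turing machine that, on input $w_t$, runs the listing algorithm for $t$ steps. The words produced have length at most $t<2^t$. The machine rejects if one of them is a prefix of $s$, and accepts otherwise. It needs $O(t+1)$ cells of work space. After enlarging the tape alphabet we may therefore assume that it never leaves the cells of its input.

Write configurations as words over a finite alphabet $\Theta$, attaching the state to the scanned cell, and let $\#\notin\Theta$. The initial configuration arises from $w_t$ by a letterwise map $\iota$, which places the head where $m_n=1$. One step replaces each letter $c$ by $\psi(l,c,r)$, where $l,r$ are its neighbours and $\#$ stands for a missing neighbour. Put $\psi(l,\#,r)=\#$.

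Add tracks $c,l,r$ over $\Theta\cup\{\#\}$ and $z$ over $\{0,1\}$, subject to the following rules.
\begin{enumerate}
\item If $m_n=1$ then $l_n=\#$. If $e_n=0$ then $l_{n+1}=c_n$ when $c_n\ne\#$, and $l_{n+1}=l_n$ otherwise.
\item If $e_n=1$ then $r_n=\#$. If $e_n=0$ then $r_n=c_{n+1}$ when $c_{n+1}\ne\#$, and $r_n=r_{n+1}$ otherwise.
\item If $e_n=0$ then $z_{n+1}=z_n$. If $c_n$ carries a state, then $z_n=1$ exactly if that state is accepting.
\item $c_1=\iota(v_1)$. If $z_n=1$ then $c_{2n}=\iota(v_{2n})$ and $c_{2n+1}=\iota(v_{2n+1})$. If $z_n=0$ then $c_{2n}=\psi(l_n,c_n,r_n)$ and $c_{2n+1}=\#$.
\item No $c_n$ carries the rejecting state.
\end{enumerate}
Together with the definitions of $m,e,u$, these conditions form a local rule.

By rules 1 and 2, $l_n$ and $r_n$ are the nearest letters of $\Theta$ to the left and right of $n$ in its row of the track $c$, or $\#$ if there is none. By induction on the rows, all tracks are determined by $s$ as long as no rejection occurs, and each row of $c$, with the symbols $\#$ deleted, is a configuration. If row $t$ holds a non-halting configuration, row $t+1$ holds its successor. If row $t$ holds an accepting configuration, row $t+1$ holds the initial configuration for $w_{t+1}$.

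If $s\in F$, no run rejects, so the tracks exist and are Borel functions of $s$. If $s\notin F$, the machine rejects $w_t$ for all large $t$. Every run halts and every accepting run is followed by a new one, so the rejecting state eventually appears and rule 5 fails.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} J.~Ansari and M.~Rockel. The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation. arXiv:2608.20176, 2026.
\bibitem{ARS} J.~Ansari, M.~Rockel and S.~Steinma\ss l. The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890, 2026.
\bibitem{CKM} J.~W.~Cooper, D.~Kr\'al' and T.~L.~Martins. Finitely forcible graph limits are universal. \emph{Adv. Math.} 340 (2018), 819--854.
\bibitem{Dan} H.~E.~Daniels. Rank correlation and population models. \emph{J. R. Stat. Soc. B} 12 (1950), 171--191.
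\bibitem{DO} J.~A.~De Loera and S.~Onn. Markov bases of three-way tables are arbitrarily complicated. \emph{J. Symbolic Comput.} 41 (2006), 173--181.
\bibitem{DL} L.~Devroye and G.~Letac. Copulas with prescribed correlation matrix. In \emph{S\'eminaire de Probabilit\'es XLVII}, Springer, 2015, 585--601.
\bibitem{DS} J.~Durbin and A.~Stuart. Inversions and rank correlation coefficients. \emph{J. R. Stat. Soc. B} 13 (1951), 303--309.
\bibitem{KLMS} D.~Kokol Bukov\v sek, P.~Lazi\'c, B.~Moj\v skerc and N.~Stopar. The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau. arXiv:2601.07993, 2026.
\bibitem{MNS} A.~J.~McNeil, J.~G.~Ne\v slehov\'a and A.~D.~Smith. On attainability of Kendall's tau matrices and concordance signatures. \emph{J. Multivariate Anal.} 191 (2022), 105033.
\bibitem{Rob} R.~M.~Robinson. Undecidable tiling problems in the hyperbolic plane. \emph{Invent. Math.} 44 (1978), 259--264.
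\bibitem{SPT} M.~Schreyer, R.~Paulin and W.~Trutschnig. On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. \emph{J. R. Stat. Soc. B} 79 (2017), 613--633. Numbering as in arXiv:1502.04620.
\bibitem{WWW} B.~Wang, R.~Wang and Y.~Wang. Compatible matrices of Spearman's rank correlation. arXiv:1810.03477, 2018.
\bibitem{WZ} R.~Wang and Z.~Zhang. The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278, 2026.
\bibitem{Wei} K.~Weihrauch. \emph{Computable Analysis}. Springer, 2000.
\end{thebibliography}

\end{document}
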